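\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf{T}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\convcl}{convcl}

\title{Gaining or Losing Perspective on Box Domains\\ without Triangulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In MINLO (mixed-integer nonlinear optimization), a convex cost that is switched
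on by an indicator variable has a tight perspective relaxation and a cheaper
na\"{\i}ve relaxation. Xu and Lee studied the fraction of the na\"{\i}ve volume
that the perspective relaxation removes, on a $d$-dimensional box of side
$u\to\infty$. For the exponential of a linear form, this fraction is asymptotic
to an explicit multiple of $u^{-d}$, while for a power of a linear form, it has an
explicit positive lower bound. Their proof uses a triangulation of the box, the
description of concave envelopes of supermodular functions, and an integral
inequality for simplices. We prove both statements without these tools. For the
exponential, we trap the rescaled concave envelope between $\min_j t_j$ and
$\min_j t_j+o(1)$. For the power, symmetry and the arithmetic-geometric mean
inequality leave a single monomial to integrate, and the resulting bound is
strictly better for every $d\ge2$.
\end{abstract}

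\section{Introduction}

Many MINLO models contain a binary variable $z$ that governs a vector $\bx$ of $d$
activity levels. Either $z=0$ and $\bx=\mathbf{0}$, or $z=1$ and $\bx$ is chosen
from a polytope $Q$ at a convex cost $f(\bx)$; see \cite{GL10}. The perspective
relaxation convexifies this choice exactly, but the na\"{\i}ve relaxation asks less
of a solver. Xu and Lee \cite{XL25} measured what is lost by using the latter when
$Q$ is a large box. Our purpose is to give a short and elementary proof of their
main result.

\paragraph{Key definitions.}
We follow the setting of \cite{XL25}. Fix $d\ge1$ and $\bv_0\in\R^d_{>0}$, and for
$u>0$ let $Q_u:=\bv_0+u[0,1]^d$. The cost function is
\[
f(\bx):=e^{\bc\tr\bx}-1\qquad\text{or}\qquad f(\bx):=(\bc\tr\bx)^q,
\]
with $\bc\in\R^d_{>0}$ and a real exponent $q>1$. Given a concave function
$\mu\ge f$ on $Q_u$, the \emph{perspective relaxation} and the
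\emph{na\"{\i}ve relaxation} are
\begin{align*}
P_\mu&:=\convcl\{(\bx,y,z)~:~ zf(\bx/z)\le y\le z\mu(\bx/z),~\bx\in zQ_u,~0<z\le1\},\\
P^0_\mu&:=\{(\bx,y,z)~:~ f(\bx)\le y\le z\mu(\bx/z),~\bx\in zQ_u,~0<z\le1\}.
\end{align*}
Here $\convcl$ is the closed convex hull, and we have left out the slice $z=0$ of
$P^0_\mu$, which has no volume. The \emph{cut-off ratio} is
\[
R_u(\mu):=\frac{\vol(P^0_\mu)-\vol(P_\mu)}{\vol(P^0_\mu)}.
\]
Two choices of $\mu$ are of interest: the constant $F:=\max_{Q_u}f$, and the
\emph{concave envelope} $\conc(f)$, which is the least concave function that
dominates $f$ on $Q_u$.

\paragraph{Background.}
The comparison of relaxations by volume goes back to \cite{LM94}. For perspective
relaxations, \cite{LSS22} treated intervals, \cite{XL24} treated simplices, and
\cite{XL25} treated boxes. The main result of \cite{XL25} is a pair of theorems on
$R_u(\mu)$ as $u\to\infty$, one for each family of costs. The only earlier proofs
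that we know are the original ones, and both pass through Kuhn's triangulation of
the box into $d!$ simplices. For the exponential \cite[Theorem 4.4]{XL25}, the
envelope is identified on each simplex by a theorem of \cite{TRX13} on supermodular
functions, and its integral is regrouped as a sum over the $2^d$ vertices. For the
power \cite[Theorem 4.5]{XL25}, the inequality \cite[Lemma 4.5]{XL24} is applied on
each simplex, and the resulting terms are averaged over permutations.

Our arguments adapt some familiar ideas. The function $\min_j t_j$ is well known as
the concave envelope of the monomial $t_1\cdots t_d$ on the unit cube; see, for
example, \cite{AGX19}. That equal weights minimize the expectation of a convex
function of a weighted mean of exchangeable variables is a special case of
\cite{MP65}. The arithmetic-geometric mean (AM--GM) inequality has been used before
to bound moments of independent sums from below; see, for example,
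\cite[Sec.~2.2]{Ahl21}. These citations are for credit only, as we prove everything
that we use beyond calculus, basic convexity and AM--GM.

\paragraph{Organization and contributions.}
In Section~\ref{sec:basics}, we write the cut-off ratio in terms of three
integrals, as in \cite{XL25}. In Section~\ref{sec:estimates}, we estimate them
directly on the box. The simplification lies in Lemma~\ref{lem:power}, which
replaces the simplex inequality, and Lemma~\ref{lem:envelope}, which replaces the
envelope theorem. Neither needs a triangulation. In Section~\ref{sec:cutoff}, we
deduce both theorems of Xu and Lee in full, the second with a better constant.
Section~\ref{sec:conc} has some closing comments.

\paragraph{Notation.}
Vectors are in boldface, $\one$ is the all-ones vector, and inequalities between
vectors are coordinatewise. We write $\bb:=\bv_0+u\one$ for the top vertex of
$Q_u$, so that $F=f(\bb)$. We also put $T:=\bc\tr\bb$ and $C:=\prod_{j=1}^d c_j$.
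Note that $T$ grows linearly in $u$.

\section{Basics}\label{sec:basics}

The three integrals, each of which depends on $u$, are
\[
M_\mu:=\frac1F\int_{Q_u}\mu(\bx)\,d\bx,\qquad
I:=\frac1F\int_{Q_u}f(\bx)\,d\bx,\qquad
J:=\frac{d+2}{F}\int_0^1\!\int_{zQ_u}f(\bx)\,d\bx\,dz.
\]
In particular, $M_F=u^d$. The next lemma restates the volume formulae of
\cite[Sec.~2]{XL25}.

\begin{lemma}\label{lem:basic}
We have $\vol(P_\mu)=\frac{F}{d+2}(M_\mu-I)$ and
$\vol(P^0_\mu)=\frac{F}{d+2}(M_\mu-J)$. Hence
\begin{equation}\label{eq:ratio}
R_u(\mu)=\frac{I-J}{M_\mu-J}.
\end{equation}
\end{lemma}

\begin{proof}
The set in braces in the definition of $P_\mu$ is a pyramid over its convex slice
$z=1$, with the apex $\mathbf{0}$ removed. It is convex, so $\convcl$ does not
change its volume. For both relaxations, integrate first in $y$, and note that for
$g\in\{f,\mu\}$, rescaling $\bx$ by $z$ gives
\[
\int_0^1\!\int_{zQ_u}z\,g(\bx/z)\,d\bx\,dz
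=\int_0^1z^{d+1}\,dz\int_{Q_u}g(\bx)\,d\bx
=\frac1{d+2}\int_{Q_u}g(\bx)\,d\bx.\qedhere
\]
\end{proof}

\section{Estimates on box domains}\label{sec:estimates}

\subsection{Powers of linear forms}

For $q>1$, put $a:=(q-1)/d$ and
\begin{equation}\label{eq:KL}
K:=\frac{1}{(2+a)(1+a)^{d-1}},\qquad
L:=\frac{\Gamma(q+1)\,d!}{\Gamma(q+d+1)}\,\frac{\sum_{j=1}^d j^q}{d^q}.
\end{equation}
The constant $L$ is the one in \cite{XL25}, and $K$ is the one that our argument
produces.

\begin{lemma}\label{lem:power}
If $\bw\ge\mathbf{0}$ and $\bw\tr\one=1$, then
$\displaystyle\int_{[0,1]^d}(\bw\tr\bt)^q\,d\bt\ge K\ge L$.
\end{lemma}

\begin{proof}
Let $\bar t:=(t_1+\dots+t_d)/d$. With all integrals taken over $[0,1]^d$,
\[
\int(\bw\tr\bt)^q\,d\bt
~\ge~\int\bar t^{\,q}\,d\bt
~=~\int t_1\,\bar t^{\,q-1}\,d\bt
~\ge~\int t_1\,(t_1\cdots t_d)^{a}\,d\bt
~=~K.
\]
The first step holds because the left-hand side is a convex function of $\bw$ that
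takes the same value at the $d$ cyclic shifts of $\bw$, whose average is $\one/d$.
The second holds because $\int t_j\,\bar t^{\,q-1}\,d\bt$ does not depend on $j$.
The third is AM--GM.

To compare the constants, we use $\sum_j(j/d)^q\le\sum_j j/d=(d+1)/2$, which gives
\[
L\le\frac{d+1}{2}\prod_{j=1}^d\frac{j}{q+j}
=\frac12\prod_{j=1}^d\frac{j+1}{q+j}
=\frac12\prod_{j=1}^d\Big(1+\frac{ad}{j+1}\Big)^{-1}.
\]
The expression in parentheses is at least $1+a$ for $j<d$, and at least $1+a/2$ for
$j=d$. So $L\le K$.
\end{proof}

\subsection{Exponential functions}

On a large box, the value of the exponential at $\bb$ dwarfs its values at the other
vertices. After rescaling, its vertex values are thus nearly those of the monomial
$t_1\cdots t_d$, and we show that its concave envelope is nearly that of the
monomial as well.

\begin{lemma}\label{lem:envelope}
Let $f(\bx):=e^{\bc\tr\bx}-1$ and $\varepsilon:=\max_j e^{-uc_j}$. For
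$\bt\in[0,1]^d$ and $\bx:=\bv_0+u\bt$,
\begin{equation}\label{eq:sandwich}
\min_j t_j~\le~\frac{\conc(f)(\bx)}{F}~\le~\min_j t_j+\varepsilon.
\end{equation}
Consequently, $u^{-d}M_{\conc(f)}\to 1/(d+1)$ as $u\to\infty$.
\end{lemma}

\begin{proof}
Let $m:=\min_j t_j$. Because $\bt\in[m,1]^d=m\one+(1-m)[0,1]^d$, we can write
$\bx=m\bb+(1-m)\bx'$ with $\bx'\in Q_u$. By concavity,
$\conc(f)(\bx)\ge mf(\bb)+(1-m)f(\bx')\ge mF$.

For the upper bound, we have, for every $j$,
\[
\frac{f(\bx)}{F}=\frac{e^{\bc\tr\bx}-1}{e^T-1}
~\le~ e^{\bc\tr\bx-T}
~\le~ e^{-uc_j(1-t_j)}
~\le~ t_j+(1-t_j)e^{-uc_j}
~\le~ t_j+\varepsilon.
\]
The first two inequalities hold because $T-\bc\tr\bx=\sum_i uc_i(1-t_i)$ is a sum of
nonnegative terms, and the third is convexity of the exponential. So
$F\cdot(\min_j t_j+\varepsilon)$ is a concave function of $\bx$ that dominates $f$,
and hence it dominates $\conc(f)$.

Finally, we integrate \eqref{eq:sandwich} over $\bt$. The limit follows from
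$\varepsilon\to0$ and
\[
\int_{[0,1]^d}\min_j t_j\,d\bt=\int_0^1\vol\big([s,1]^d\big)\,ds=\frac1{d+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:IJ}
Let $f(\bx):=e^{\bc\tr\bx}-1$. Then $I\to1/C$ and $J\to0$ as $u\to\infty$.
\end{lemma}

\begin{proof}
Integrating coordinate by coordinate, and recalling that $F=e^T-1$, we get
\[
I=\frac{e^T}{F}\prod_{j=1}^d\frac{1-e^{-uc_j}}{c_j}-\frac{u^d}{F}
~\longrightarrow~\frac1C.
\]
The box $zQ_u$ lies in the orthant $\{\bx\in\R^d:\bx\le z\bb\}$, over which
$e^{\bc\tr\bx}$ has integral $e^{zT}/C$. Therefore
\[
0\le J\le\frac{d+2}{CF}\int_0^1e^{zT}\,dz=\frac{d+2}{CT}~\longrightarrow~0.\qedhere
\]
\end{proof}

\section{Cut-off ratio}\label{sec:cutoff}

It remains to substitute these estimates into \eqref{eq:ratio}. We begin with the
exponential, for which the na\"{\i}ve relaxation is asymptotically tight.

\begin{theorem}[{\cite[Theorem 4.4]{XL25}}]\label{thm:exp}
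Let $f(\bx):=e^{\bc\tr\bx}-1$ with $\bc>\mathbf{0}$. Then
\[
\lim_{u\to\infty}u^d\,R_u(\conc(f))
=\lim_{u\to\infty}(d+1)\,u^d\,R_u(F)
=\frac{d+1}{\prod_{j=1}^d c_j}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:ratio},
\[
u^dR_u(\mu)=\frac{I-J}{u^{-d}M_\mu-u^{-d}J}.
\]
By Lemmas~\ref{lem:envelope} and~\ref{lem:IJ}, the numerator tends to $1/C$, and the
denominator tends to $1/(d+1)$ for $\mu=\conc(f)$ and to $1$ for $\mu=F$.
\end{proof}

Dividing one denominator by the other also gives
$\vol(P^0_F)/\vol(P^0_{\conc(f)})\to d+1$, which is \cite[Lemma 4.3]{XL25}.

For powers, the gap between the relaxations persists. In the next statement, the
inequality $\lim_{u\to\infty}R_u(F)\ge\varphi(L)$ is exactly
\cite[Theorem 4.5]{XL25}.

\begin{theorem}\label{thm:power}
Let $f(\bx):=(\bc\tr\bx)^q$ with $\bc>\mathbf{0}$ and $q>1$. Let $K$ and $L$ be as
in \eqref{eq:KL}, and let
\[
\varphi(s):=\frac{(q-1)\,s}{(q+d+1)-(d+2)\,s},\qquad 0\le s\le1.
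\]
Then $R_u(F)$ decreases with $u$, and
\[
\lim_{u\to\infty}R_u(F)\ge\varphi(K)\ge\varphi(L)>0.
\]
\end{theorem}

\begin{proof}
By homogeneity, $\int_{zQ_u}f=z^{q+d}\int_{Q_u}f$, so $J=\frac{d+2}{q+d+1}\,I$.
As $M_F=u^d$, formula \eqref{eq:ratio} becomes $R_u(F)=\varphi(u^{-d}I)$. Put
$\bw:=\bc/(\bc\tr\one)$ and $\theta:=\bc\tr\bv_0/T$. The substitution
$\bx=\bv_0+u\bt$ gives
\[
u^{-d}I=\int_{[0,1]^d}\big(\theta+(1-\theta)\,\bw\tr\bt\big)^q\,d\bt.
\]
As $u$ increases to $\infty$, the number $\theta\in(0,1)$ decreases to $0$. Because
$0\le\bw\tr\bt\le1$, the integrand lies in $[0,1]$ and decreases to
$(\bw\tr\bt)^q$. So $u^{-d}I$ decreases to the integral in Lemma~\ref{lem:power}.
The claims follow from that lemma, as $\varphi$ is continuous and strictly
increasing on $[0,1]$, with $\varphi(0)=0$.
\end{proof}

Since $J<I\le M_{\conc(f)}\le M_F$ here, we also get
$R_u(\conc(f))\ge R_u(F)\ge\varphi(K)$ for every $u>0$.

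\begin{remark}
For $d\ge2$, the inequality $\sum_j(j/d)^q\le(d+1)/2$ is strict, so $K>L$. For
example, when $d=q=2$, we have $\varphi(L)=1/20$ and $\varphi(K)=4/59$, while the
true limit for $\bc=\one$ is $\varphi(7/24)=7/92$.

For fixed $d$ and $q\to\infty$, the constant $K$ in Lemma~\ref{lem:power} is
asymptotically best possible. Indeed, $K\sim(d/q)^d$, and $\bar t\le e^{\bar t-1}$
gives $\int_{[0,1]^d}\bar t^{\,q}\,d\bt\le(d/q)^d$. By comparison, $L\sim d!/q^d$.
\end{remark}

\section{Concluding remarks}\label{sec:conc}

Each half of the main result of \cite{XL25} comes from a comparison with a monomial
on the unit cube.
\begin{itemize}
\item For the exponential, the exact concave envelope is not needed. The factor
$d+1$ between the two upper bounds is the reciprocal of the mean of $\min_j t_j$,
the envelope of $t_1\cdots t_d$.
\item For the power, averaging the weights before integrating leaves only
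$t_1(t_1\cdots t_d)^{(q-1)/d}$. This also improves the lower bound, a task that was
proposed in \cite[Sec.~5]{XL25}.
\end{itemize}
Both comparisons use the product structure of the box, and we have not addressed the
questions of \cite{XL25} about general polytopes.

\end{document}
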